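# The Batchsize Phase Diagram of Adaptive Stochastic Gauss-Newton for Online PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaSGN, the parameter-free online PCA method of Zhou, Liu and Xu, lowers its stepsize whenever a fresh batch prefers the previous iterate to the current one. We ask whether the batchsize $h$ affects the number of samples it needs. For Gaussian data in dimension $n$ with one spike of strength $\theta$, we prove matching upper and lower bounds. Batches polynomially smaller than $\sqrt n$ need $n^{1+1/(4\theta)+o(1)}$ samples. Batches between $\sqrt n$ and $n$ need $\min\{h\sqrt n,\,n^2/h\}$ samples, up to logarithms. The cost is therefore not monotone in $h$: it is nearly linear just above $h=\sqrt n$ and just below $h=n$, and rises to $n^{5/4}$ in between. We also find the error after recovery, which decays in the sample size $m$ like $m^{-\min\{1,\,4\theta/(1+\theta)\}}$.

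## 1 Introduction

Online principal component analysis (OPCA) estimates the leading eigenvectors of a covariance matrix $\Sigma\in\mathbb R^{n\times n}$ from samples that arrive in batches of size $h$ and are used once. Oja's iteration [12] does this almost as accurately as offline PCA, provided its stepsize is tuned to the unknown eigengap [8].

Zhou, Liu and Xu [17] built a stochastic Gauss-Newton (SGN) method on the iteration of [11]. Its adaptive version, AdaSGN, sets the stepsize by a consistency test between successive batches, so the user chooses only $h$. Their experiments show little sensitivity to this choice. They leave the theory of AdaSGN open, and we know of no later analysis. Our question is:

*Does the number of samples that AdaSGN needs depend on how the samples are grouped?*

We work with the one-component case of the synthetic model in [17], and let $n\to\infty$.

**[A1]** (spiked data) *The samples are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma=I_n+\theta ee^\top$, where $|e|=1$ and $\theta>0$ is fixed. The initial point is uniform on the unit sphere and independent of the samples.*

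**[A2]** (batchsize) *The batches are either* small, *meaning $1\le h\le n^\beta$ for a fixed $\beta<1/2$, or* large, *meaning $\sqrt n\log^Kn\le h\le n/\log^Kn$. Here $K$ is a sufficiently large absolute constant.*

Stepsizes driven by a count of bad steps go back to Kesten [9]. In fixed dimension, Delyon and Juditsky [5] showed that his counter grows linearly, at a rate set by the noise. Pesme, Dieuleveut and Flammarion [13] showed that a related stationarity test becomes a fair coin for small stepsizes. These are the closest antecedents of our small-batch argument. In high dimension, however, the test can remain informative for polynomially many steps, and this decides the sample complexity.

For prescribed stepsizes, the high-dimensional dynamics of OPCA reduce to a few scalar equations [16], and tuned methods recover the spike with about $n\log n$ samples [2, 6]. We use this type of reduction, together with the idea of following the escape from a saddle in phases [10]. The role of the batchsize under prescribed stepsizes is studied in [1], and high-dimensional limits of other adaptive rules in [4]. Other parameter-free OPCA methods include AdaOja [7] and the averaged Oja scheme of [14]. The burn-in condition in [14, Theorem 3] is more than quadratic in a bound on $\|aa^\top-\Sigma\|$ for a sample $a$, and this norm has order $n$ here.

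### 1.1 Contributions

For $h=\lfloor n^\beta\rfloor$, we show that AdaSGN recovers $e$ after $n^{E+o(1)}$ samples, and not before, where $E$ is as follows.

| batchsize exponent | $0\le\beta<\frac12$ | $\frac12<\beta\le\frac34$ | $\frac34\le\beta<1$ |
|---|---|---|---|
| sample exponent $E$ | $1+\frac1{4\theta}$ | $\frac12+\beta$ | $2-\beta$ |

Every method needs $\Omega(n)$ samples [15]. Thus $h=\lceil\sqrt n\log^Kn\rceil$ makes the unmodified algorithm optimal up to logarithms, for every $\theta$ and with no knowledge of $\theta$. With $h=1$, the exponent is unbounded as $\theta\to0$.

We also determine the error after recovery. In both batchsize regimes, the $1/m$ rate is lost when $\theta<1/3$, that is, when the second eigenvalue exceeds three quarters of the first.

### 1.2 Notations

We write $|\cdot|$ for the Euclidean norm and put
$$\lambda=1+\theta,\qquad \rho=\theta/\lambda,\qquad d=n/h,\qquad \sigma=\sqrt n/h.$$
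Let $\ell=\exp((\log n)^{3/4})$ for small batches and $\ell=(\log n)^{10}$ for large batches. The letters $c,C$ denote positive constants independent of $n$ and $h$.

We write $X\lesssim Y$, or $Y\gtrsim X$, if $X\le\ell^\gamma Y$ for all large $n$, with an *absolute* exponent $\gamma$. These exponents do not depend on $K$. We choose $K$ so that, for large batches, $\log^Kn$ dominates every power of $\ell$ that occurs. Hence $d$ dominates all such powers in both regimes, and so does $1/\sigma$ for large batches.

### 1.3 Organization

Section 2 recalls the algorithm and reduces it to scalar recursions. Section 3 states and proves the two theorems, and Section 4 concludes. The technical lemmas are proved in the appendices.

## 2 Algorithm

### 2.1 AdaSGN for one component

Let $\Sigma_k$ be the average of $aa^\top$ over batch $k\ge0$, and let $\hat f_k(x)=\frac12\|xx^\top-\Sigma_k\|_F^2$. The SGN update is
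$$x_{k+1}=x_k+\alpha_kS_k,\qquad S_k=\frac{\Sigma_kx_k}{|x_k|^2}-\frac{x_k}2-\frac{x_k^\top\Sigma_kx_k}{2|x_k|^4}\,x_k .$$
For $k\ge1$, we say that *test $k$ fails* if $T_k=\hat f_k(x_k)-\hat f_k(x_{k-1})>0$. Put $r_k=\hat f_k(x_{k-1})/\hat f_k(x_k)$ at a failure, $r_k=0$ otherwise, and $r_0=1$. With $R_k=r_0+\dots+r_k$, AdaSGN takes
$$\alpha_k=r_k/R_k\ \text{ at a failure},\qquad \alpha_k=1/R_k\ \text{ otherwise}.$$
We add no safeguard or correction step. Define the normalized stepsize and the elapsed *time* by
$$\tau_k=d/R_k,\qquad t(j,k)=\alpha_j+\dots+\alpha_{k-1}.$$

### 2.2 Scalar recursions

We drop the index $k$ and mark the next iterate by $+$. Let $\perp$ denote the component orthogonal to $e$, and set
$$\mu=|x|^2,\quad u=x/|x|,\quad \xi=e^\top x,\quad s=\xi^2/\mu,\quad z=|x_\perp|^2,\quad A=1+\theta s .$$
Thus $1-s=\sin^2\angle(x,e)$ is the estimation error. The current batch enters through
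$$\hat A=u^\top\Sigma_ku,\qquad v=\Sigma_ku-\hat Au,\qquad \hat B=|v|^2+\hat A^2/4 .$$
Since $S=\mu^{-1/2}\big(v+\frac12(\hat A-\mu)u\big)$ and $v^\top u=0$, we have
$$\mu^+=(1-\tfrac\alpha2)^2\mu+\alpha(1-\tfrac\alpha2)\hat A+\alpha^2\hat B/\mu,\tag{2.1}$$
$$\xi^+=(1+\alpha G)\xi+\frac{\alpha\zeta}{\sqrt{h\mu}},\qquad G=\frac{2\lambda-A-\mu}{2\mu},\tag{2.2}$$
$$z^+=\Big(1+\alpha\frac{2-A-\mu}\mu\Big)z+\frac{2\alpha\zeta'}{\sqrt h}+\alpha^2|S_\perp|^2,\tag{2.3}$$
where
$$\zeta=\sqrt h\,\big(e-\tfrac12(e^\top u)u\big)^\top(\Sigma_k-\Sigma)u,\qquad \zeta'=\sqrt h\,\big(u_\perp-\tfrac12(1-s)u\big)^\top(\Sigma_k-\Sigma)u .$$

Up to a constant, the population objective is
$$f=\tfrac12(\mu-\lambda)^2+\theta z=\tfrac12(\mu-1)^2-\theta\xi^2+\text{const}.$$
Writing $f_k=f(x_k)$, the test statistic is
$$T_k=f_k-f_{k-1}+W_k,\qquad W_k=-(x_k+x_{k-1})^\top(\Sigma_k-\Sigma)(x_k-x_{k-1}).$$
Given the past, $W_k$ is centered. Its standard deviation lies between $\omega_k$ and $2\lambda\omega_k$, where
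$$\omega_k=\frac{|x_k+x_{k-1}|\,|x_k-x_{k-1}|}{\sqrt h}\ \ge\ \frac{\alpha_{k-1}|v_{k-1}|}{\sqrt h}.\tag{2.4}$$

## 3 Theory of algorithm

### 3.1 Preliminaries

**Definition 3.1.** AdaSGN has *recovery threshold $m_*$ up to a factor $L$* if, for every sufficiently large fixed $D$,
$$\max_{hk\le m_*/L}s_k\to0\qquad\text{and}\qquad\min_{Lm_*\le hk\le n^D}s_k\to1\qquad\text{in probability}.$$

Fix $D\ge2+1/\theta$. All indices below are at most $n^D$. Let $\mathbb E_k$ denote expectation given $x_0$ and the batches before $k$, and let $q_k$ be the corresponding probability that test $k$ fails. Let $N(j,k)$ count the failures among tests $j+1,\dots,k$.

The stepsize depends on the current batch, so we argue pathwise. Let $\mathcal E$ be the event on which the following hold for all indices.

- **(E1)** $\big|\sum_{i=j}^{k-1}Y_i\big|\le\ell\sqrt{k-j}$, where $Y_i$ is any of $\zeta_i$, $\sqrt h(\hat A_i-A_i)$, $\sqrt h(\hat B_i-\mathbb E_i\hat B_i)/d$, or $2^{l/2}\zeta_i'\mathbf 1\{1-s_i\le2^{-l}\}$ with $0\le l\le n$.
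- **(E2)** $|W_k|\le\ell\omega_k$ and $\|\Sigma_k\|_F^2\ge nd/2$.
- **(E3)** $|N(j,k)-Q|\le\ell+\sqrt{\ell Q}$, where $Q=q_{j+1}+\dots+q_k$.
- **(E4)** Call $i$ *weak* if $|v_i|^2<d/\ell$. No $\lceil\log\ell\rceil$ consecutive indices are all weak. Among any $\sqrt n$ or more consecutive indices, at most a fraction $\ell^{-1/4}$ are weak.
- **(E5)** $|\xi_0|\le\ell/\sqrt n$ and $d/C_1\le\mu_1\le C_1d$.

Appendix A shows that $\liminf_n\mathbb P(\mathcal E)\to1$ as $C_1\to\infty$, and that
$$\mathbb E_k\hat B=dA+A^2/4+(A-1)(\lambda-A)+O(1/h).\tag{3.1}$$
We therefore fix $C_1$, take $n$ large, and work on $\mathcal E$. In particular, $\hat A\le2\ell$ and $\hat B\le2\ell d$.

Dropping the noise and the $O(1/h)$ term from (2.1)–(2.2) gives the *mean map*
$$\Psi_\alpha:(\xi,\mu)\mapsto\big((1+\alpha G)\xi,\ \mu+\alpha F_\alpha\big),$$
$$F_\alpha(A,\mu)=A-\mu+\frac{\alpha dA}\mu+\frac\alpha\mu\Big(\frac{(A-\mu)^2}4+(A-1)(\lambda-A)\Big).$$
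Under this map,
$$s^+=s\Big(1+\frac{\alpha H_\alpha}{\mu^+}\Big),\qquad H_\alpha=\mu(2G+\alpha G^2)-F_\alpha=2(\lambda-A)-\frac{\alpha dA}\mu+O(\alpha).\tag{3.2}$$

A *block* is an index interval $[j,k)$ with $j\ge2$ and $t(j,k)\le2$. It is *full* if $t(j,k)\ge1$. Every interval starting at $j\ge2$ splits into full blocks and at most one further block.

### 3.2 Main results on the recovery threshold

**Theorem 3.1.** *Assume* [A1]–[A2].

(i) *With small batches, AdaSGN has recovery threshold $n^{1+1/(4\theta)}$ up to a factor $n^\epsilon$, for every $\epsilon>0$.*

(ii) *With large batches, it has recovery threshold $\min\{h\sqrt n,\ n^2/h\}$ up to a factor $\log^Kn$.*

**Remark 3.2** (Informal mechanism). The spike starts to grow when $\tau$ is of order one, and it then needs time of order $\log n$. At that stage, the test compares a change in $f$ of size $O(\alpha)$ with noise of size $\alpha\sigma$. If $\sigma\gg1$, the test is a fair coin, so $\alpha_k\approx2/k$ and time passes only logarithmically in $k$.

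If $\sigma\ll1$, each failure moves the equilibrium value of $\mu$ by about $1/d$, and tests pass until $\mu$ is again within about $\sigma$ of equilibrium. Halving the stepsize then takes about $\min\{d^2,\sqrt n\}$ iterations. This delay gives the spike time to grow, but it is also paid before the stepsize becomes useful.

The proof uses six lemmas, which are proved in the appendices. The first three describe the iterates for any pattern of failures.

**Lemma 3.3.**

(a) *$R_k/R_j\le Ce^{t(j,k)}$ for $j\le k$. If test $k\ge2$ fails, then $1-r_k\lesssim1/(nR_k)$.*

(b) *For $k\ge1$,*
$$1+\sqrt{\tau_k}\lesssim\mu_k\lesssim1+\sqrt{\tau_k}+de^{-t(1,k)},\qquad f_{k+1}-f_k\lesssim\alpha_k(\mu_k+\tau_k).$$

(c) *There is a constant $\bar\tau\ge4\lambda^2$ such that $s_k\lesssim\sqrt{\tau_k}/n$ as long as $\tau_k\ge\bar\tau$. If $k_0$ is the first index with $\tau_k\le4\bar\tau$, then $c\le\mu_k\le C$ for all $k\ge k_0$.*

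**Lemma 3.4.** *On a block starting at $j\ge k_0$, the pair $(\xi_k,\mu_k)$ stays within $C\ell(hR_j)^{-1/2}\le C\ell/\sqrt n$ of the orbit of $(\xi_j,\mu_j)$ under the maps $\Psi_{1/R_i}$. In particular, on each block the iterates follow*
$$\dot s=\frac s\mu\Big(2\theta(1-s)-\frac{\tau A}\mu\Big),\qquad\dot\mu=A-\mu+\frac{\tau A}\mu\tag{3.3}$$
*up to a uniform $o(1)$, where $\tau$ takes its realized values.*

**Lemma 3.5.** *Fix $\epsilon\in(0,1/4)$, and then a sufficiently small $\underline\tau>0$. Let $k_1$ and $k_2$ be the first indices with $\tau_k\le\underline\tau$ and $\tau_k\le\underline\tau/2$. Outside an event of probability $o(1)$:*

(a) *$s_k=o(1)$ uniformly over $k\ge k_0$ with $t(k_0,k)\le(\frac1{2\theta}-\epsilon)\log n$;*

(b) *$s_k\ge1-\epsilon$ whenever $t(k_1,k)\ge(\frac1{2\theta}+\epsilon)\log n$;*

(c) *if $j\ge k_1$ and $s_j\ge1/2$, then $s_k\ge1-\epsilon$ and $|\mu_k-\lambda|\le\epsilon$ whenever $t(j,k)\ge C$.*

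The other three lemmas describe the tests.

**Lemma 3.6.**

(a) *Let $2\le j<k$ and $R\le R_j\le R_k\le2R$. Suppose that $f_j-f_k\le U$ and $f_{i+1}-f_i\le V$ for $j\le i<k$, where $U,V\ge0$. Then, with $N=N(j,k)+1$,*
$$k-j\lesssim\frac R\sigma\,(U+NV)+N .$$

(b) *Let $j\ge k_0$ and $R_j\ge n^{1/2+c}$. Suppose that $|f_{i+1}-f_i|\le\alpha_i\sigma/\ell$ for all $i\ge j$. Then, uniformly in $k\ge j$,*
$$R_k=(1+o(1))\Big(R_j+\frac{k-j}2\Big),\qquad t(j,k)=2\log\frac{R_k}{R_j}+o(\log n).$$

**Lemma 3.7.** *Let the batches be large, $k_0\le j<k\le k_2$, and $R_k\ge\frac32R_j$. Suppose either that $s_i\le\sigma$ on $[j,k]$, or that $j\ge k_1$ and $s_i\le1/2$ on $[j,k]$. Then $t(j,k)\gtrsim\min\{d,1/\sigma\}$.*

**Lemma 3.8.** *If the batches are large and $h\ge n^{3/4}$, then $k_2\lesssim d^2$.*

*Proof of Theorem 3.1.*

*[Phase 1: reducing the stepsize].* Fix $R\le Cd$ and consider the indices with $R\le R_k\le2R$. Discard the first $\ell R$ of them. For the rest, Lemma 3.3 gives
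$$0\le f_k\lesssim d/R,\qquad f_{k+1}-f_k\lesssim d/R^2,$$
and there are at most $2R$ failures among them. By Lemma 3.6(a), their number is $\lesssim d/\sigma+R=\sqrt n+R$. Summing over dyadic $R$ yields
$$k_2\lesssim d+\sqrt n.\tag{3.4}$$
Moreover, $s_k=o(1)$ as long as $\tau_k\ge\bar\tau$, by Lemma 3.3(c).

*[Phase 2: small batches].* Here $d\ge n^{1-\beta}$, so $k_0\lesssim d$. For $i\ge k_0$, (2.1) and (2.2) give $|f_{i+1}-f_i|\lesssim\alpha_i$, while $\sigma\ge n^{1/2-\beta}$. Thus Lemma 3.6(b) applies from $k_0$ and from $k_1$.

Both $R_{k_0}$ and $R_{k_1}$ have order $d$. Measured from either index, the time $(\frac1{2\theta}\pm\epsilon)\log n$ is therefore reached at
$$k=d\,n^{1/(4\theta)\pm\epsilon/2+o(1)}.$$
Since $hd=n$ and $\epsilon$ is arbitrarily small, Lemma 3.5(a,b) proves (i).

*[Phase 2: large batches].* Apply Lemma 3.7 from $k_0$ to the first index with $\tau_k\le2\bar\tau$. On this interval, $s_k\lesssim1/n$, so $s_k\le\sigma$. Since $\alpha_k\le C/d$, the interval has
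$$\gtrsim d\min\{d,1/\sigma\}=\min\{d^2,\sqrt n\}$$
indices. This proves the lower bound in (ii).

By (3.4) and Lemma 3.8, $k_2\lesssim\min\{d^2,\sqrt n\}$. If $s_k\le1/2$ throughout $[k_1,k_2]$, then Lemma 3.7 gives $t(k_1,k_2)\ge\ell$, which contradicts Lemma 3.5(b). Hence $s_j>1/2$ for some $j\in[k_1,k_2]$.

By Lemma 3.5(c), $s_k\ge1-\epsilon$ from a bounded time after $j$ onwards. That time takes $O(d)$ iterations, because $R_j\le Cd$ and $R_k$ grows by at most one per iteration. Multiplying by $h$ proves (ii). ∎

### 3.3 Main results on the error after recovery

**Theorem 3.9.** *Assume* [A1]–[A2]. *Put $(m_0,\varepsilon_0)=(n^{1+1/(4\theta)},1)$ for small batches and $(m_0,\varepsilon_0)=(h\sqrt n,\sqrt n/h)$ for large batches. Let $m=hk$ be deterministic with $n^cm_0\le m\le n^D$ for some fixed $c>0$. Then*
$$\sin^2\angle(x_k,e)=n^{o(1)}\max\Big\{\frac nm,\ \varepsilon_0\Big(\frac{m_0}m\Big)^{4\rho}\Big\},$$
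*where the $o(1)$ tends to zero in probability.*

The competition between these two terms is classical for stepsizes proportional to $1/k$ [3]. Here the test selects the proportionality constant $2$, whatever the eigengap, and $4\rho<1$ exactly when $\theta<1/3$.

We first record an expansion that is also used in Appendix D. For large batches and $k\ge k_0$, (2.1), (2.2) and (E1) give
$$\begin{aligned}\frac{f_{k+1}-f_k}{\alpha}&=\big(\mu-1+O(\alpha)\big)F_{1/R_k}-\theta s\big(2\lambda-A-\mu+O(\alpha)\big)+O(\ell h^{-1/2})\\&=-(\mu-A)^2-2\theta^2s(1-s)+\tau A\frac{\mu-1}\mu+O(\alpha+\ell h^{-1/2}).\end{aligned}\tag{3.5}$$
Also $|W_{k+1}|\lesssim\alpha\sigma$, $h^{-1/2}=\sigma/\sqrt d$ and $\alpha=o(\tau)$. A failure of test $k+1$ therefore implies
$$(\mu_k-A_k)^2+2\theta^2s_k(1-s_k)-2\lambda\tau_k\lesssim\sigma.\tag{3.6}$$

*Proof of Theorem 3.9.* For $k\ge k_0$, the error $1-s_k$ is comparable to $z_k$. Fix a small $\epsilon>0$.

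*[One block].* Consider a full block $[j,k)$ with $j\ge k_0$, and let $Z$ be the maximum of $z$ on it. Solve the linear recursion (2.3) over the block.

Since $|S_\perp|^2=\hat B/\mu+O(\ell^2)$, the last term contributes between $c\tau_j$ and $C\tau_j$, by (E1). By the summation bound (A.2), the noise contributes at most
$$C\ell\sqrt{(Z+2^{-n})/(hR_j)}\le Z/\ell+o(\tau_j).$$
The upper bounds also hold for partial sums. Hence $Z\le C(z_j+\tau_j)$, and
$$z_k=z_j\exp\Big(\sum_{i=j}^{k-1}\alpha_i\frac{2-A_i-\mu_i}{\mu_i}+o(1)\Big)+\Theta(\tau_j).\tag{3.7}$$
After recovery, in the sense of Lemma 3.5(c), the fraction equals $-2\rho+O(\epsilon)$.

Suppose that Lemma 3.6(b) applies from such an index $j$, and that $z_j\ge c\tau_j$. Iterating (3.7) over the remaining $O(\log n)$ blocks gives
$$z_k=n^{O(\epsilon)}\max\big\{\tau_k,\ z_j(R_j/R_k)^{4\rho}\big\}.\tag{3.8}$$
Here we used that $\tau_i(R_i/R_k)^{4\rho}$ is monotone in $i$.

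*[Small batches].* Take $j=\lceil n^\epsilon m_0/h\rceil$. At index $n^{-\epsilon}m_0/h$ we have $z\ge c$, by Theorem 3.1. Only time $O(\epsilon\log n)$ separates the two indices, so (3.7) gives $n^{-O(\epsilon)}\le z_j\le C$. Now (3.8) proves the claim.

*[Large batches].* By the proof of Theorem 3.1, recovery occurs at an index $\lesssim\sqrt n$, with $R\le Cd$. Over a later full block $[j,k)$, Lemma 3.4 gives
$$|\mu_k-\lambda|\le e^{-1}|\mu_j-\lambda|+C\big(z_j+\tau_j+\ell(hR_j)^{-1/2}\big).$$
Together with (3.7) and $z_j=O(\epsilon)$, this gives $f_k\le(1-c)f_j+C\tau_j$. Hence, for all $k\ge j$ after recovery,
$$f_k\le Ce^{-c\,t(j,k)}f_j+C\tau_j.\tag{3.9}$$

We can now repeat Phase 1 for larger $R$. By (3.9) and (3.5), we may take $U\le Cd/R$ and $V\lesssim(d/R+\sigma)/R$. Each doubling again takes $\lesssim\sqrt n+R$ iterations. So the first index $j$ with $R_j\ge n^{1/2+\epsilon}$ satisfies $j\lesssim R_j$.

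At the failure that takes $R$ past $\sqrt n$, we have $\tau\le2\sigma$, and (3.6) gives $f\lesssim\sigma$. Apply (3.9) from there, and again from the level $R=n^{1/2+\epsilon/2}$. With Lemma 3.3(a), this gives $f_i\lesssim\sigma n^{-c\epsilon}$ for all $i\ge j$.

By (3.5), Lemma 3.6(b) now applies from $j$. Since $c\tau_j\le z_j\le\sigma$ and $\tau_j\ge\frac12\sigma n^{-\epsilon}$, formula (3.8) completes the proof. ∎

## 4 Concluding remarks

In high dimension, the batchsize determines when the consistency test of AdaSGN carries information, and it changes the exponent of the sample complexity. Batches slightly larger than $\sqrt n$ give nearly optimal recovery without tuning. In the long run the test becomes a fair coin in both regimes, so it does not adapt the final rate to a small eigengap.

This does not conflict with the simulations in [17]. There $n=500$ and $\theta$ is typically in the hundreds, whereas we fix $\theta$ and let $n$ grow. Our results are asymptotic, and we have not optimized the logarithms. They do not cover several components, non-Gaussian data, or batchsizes outside [A2], including the narrow transition near $h=\sqrt n$.

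## References

[1] L. Arnaboldi, Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce, L. Stephan, *Online learning and information exponents: on the importance of batch size, and time/complexity tradeoffs*, arXiv:2406.02157.

[2] G. Ben Arous, R. Gheissari, A. Jagannath, *Online stochastic gradient descent on non-convex losses from high-dimensional inference*, J. Mach. Learn. Res. 22 (2021).

[3] K. L. Chung, *On a stochastic approximation method*, Ann. Math. Statist. 25 (1954).

[4] E. Collins-Woodfin et al., *The high line: exact risk and learning rate curves of stochastic adaptive learning rate algorithms*, NeurIPS 2024.

[5] B. Delyon, A. Juditsky, *Accelerated stochastic approximation*, SIAM J. Optim. 3 (1993).

[6] A. Dey, *The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$*, arXiv:2607.23914.

[7] A. Henriksen, R. Ward, *AdaOja: adaptive learning rates for streaming PCA*, arXiv:1905.12115.

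[8] D. Huang, J. Niles-Weed, R. Ward, *Streaming k-PCA: efficient guarantees for Oja's algorithm, beyond rank-one updates*, COLT 2021.

[9] H. Kesten, *Accelerated stochastic approximation*, Ann. Math. Statist. 29 (1958).

[10] C. J. Li, M. Wang, H. Liu, T. Zhang, *Diffusion approximations for online principal component estimation and global convergence*, NeurIPS 2017.

[11] X. Liu, Z. Wen, Y. Zhang, *An efficient Gauss–Newton algorithm for symmetric low-rank product matrix approximations*, SIAM J. Optim. 25 (2015).

[12] E. Oja, *Simplified neuron model as a principal component analyzer*, J. Math. Biol. 15 (1982).

[13] S. Pesme, A. Dieuleveut, N. Flammarion, *On convergence-diagnostic based step sizes for stochastic gradient descent*, ICML 2020.

[14] T. Pham, A. Rinaldo, P. Sarkar, *Streaming PCA: averaging from a geometric perspective*, arXiv:2609.23332.

[15] V. Q. Vu, J. Lei, *Minimax sparse principal subspace estimation in high dimensions*, Ann. Statist. 41 (2013).

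[16] C. Wang, Y. C. Eldar, Y. M. Lu, *Subspace estimation from incomplete observations: a high-dimensional analysis*, arXiv:1805.06834.

[17] S. Zhou, X. Liu, L. Xu, *Stochastic Gauss-Newton algorithms for online PCA*, arXiv:2203.13081.

## A The event $\mathcal E$ and proof of Lemma 3.3

*[Probability of $\mathcal E$].* Regressing each sample $a$ on $a^\top u$ shows that, given the past,
$$\hat A\sim A\chi_h^2/h,\qquad v=(\hat A/A)(\Sigma u-Au)+\sqrt{\hat A/h}\;w,$$
where $w\sim\mathcal N(0,\Sigma-\Sigma uu^\top\Sigma/A)$ is independent of $\hat A$. The variable $|w|^2$ has mean $n+O(1)$ and variance $O(n)$. This gives (3.1) and $\operatorname{Var}\hat B\le Cd^2/h$.

Given the past, each $Y_i$ in (E1), and also $W_k/\omega_k$, is a centered Gaussian polynomial of degree at most four with bounded variance. For $q\ge2$, hypercontractivity and Burkholder's inequality give
$$\|Y_i\|_q\le Cq^2,\qquad\Big\|\sum_iY_i\Big\|_q\le Cq\Big(\sum_i\|Y_i\|_q^2\Big)^{1/2}.$$
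Taking $q=\log^2n$ and a union bound proves (E1) and the first part of (E2). The second part follows from $\|\Sigma_k\|_F^2\ge(\operatorname{tr}\Sigma_k)^2/h$. Freedman's inequality, with a union bound over dyadic values of $Q$, gives (E3).

For large batches, (E1) excludes weak indices. For small batches, an index is weak with conditional probability at most $C\ell^{-1/2}$. Since $(C\ell^{-1/2})^{\log\ell}\le\exp(-c\log^{3/2}n)$, this bound and Azuma's inequality give (E4).

Finally, (E5) follows from the uniform initialization and $\mu_1=\frac14+\frac12\hat A_0+\hat B_0$.

*[Growth of $R_k$].* At a failure, $R_{i-1}/R_i=1-\alpha_i\ge1/2$. The sum of $\alpha_i^2$ over failures is at most $\sum_{i\ge1}r_i/R_i^2\le1$. Thus
$$\log(R_k/R_j)\le C+\sum_{j\le i<k,\ i\text{ fails}}\alpha_i,\tag{A.1}$$
which is the first claim of (a).

We prove (b) and the rest of (a) by induction. The induction hypothesis is only that $r_i\ge1/2$ at all failures $2\le i<k$, so the exponents in $\lesssim$ do not accumulate.

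*[Lower bound on $\mu_k$].* By (2.1),
$$\mu^+\ge(1-\tfrac\alpha2)^2\mu+\tfrac12\alpha\hat A,\qquad(\mu^+)^2\ge(1-\tfrac\alpha2)^4\mu^2+\tfrac12\alpha^2\hat B .$$
If $R_k\ge\ell^3$, the last $\lfloor R_k/2\rfloor$ stepsizes lie in $[1/(2R_k),2/R_k]$. By (E1), $\hat A$ and $\hat B/d$ average at least $1/2$ over these steps. Hence $\mu_k\ge c(1+\sqrt{\tau_k})$, with $c$ absolute.

If $R_k<\ell^3$, let $J=\lceil\log\ell\rceil$. For $k\le J+1$ we have $\mu_k\ge4^{-J}\mu_1$. Otherwise, (E4) gives $\mu_k^2\ge16^{-J}d/(8\ell^7)$. In both cases $\mu_k\gtrsim\sqrt d$.

*[Upper bound on $\mu_k$].* By (2.1),
$$\mu_k\le\mu_1e^{-t(1,k)}+\sum_{i=1}^{k-1}\alpha_ie^{-t(i+1,k)}\big(\hat A_i+\alpha_i\hat B_i/\mu_i\big).$$
The bracket is $\lesssim1+\sqrt{\tau_i}$, and $\tau_i\le C\tau_ke^{t(i,k)}$. This proves the upper bound in (b).

When $\tau_k\le C$, the bound improves to a constant. The first term is at most $Cd/R_k$. The terms with $R_i<\ell^3$ total $\lesssim\sqrt d/R_k=o(1)$. Group the others into stretches of $\lceil\ell^3\rceil$ indices, the last possibly shorter. On each stretch the weights vary by a bounded factor, and (E1) bounds the sums of $\hat A$ and $\hat B/d$ by $C\ell^3$. Using $\mu_i\ge c(1+\sqrt{\tau_i})$ gives $\mu_k\le C$, as claimed in (c).

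*[Closing the induction].* At index $k-1\ge1$, the bounds above give $\mu^+\lesssim\mu$ and
$$(\mu^+)^2-\mu^2\lesssim\alpha(\mu+\tau),\qquad\mu-\mu^+\le\alpha\mu,\qquad\xi^2-(\xi^+)^2\lesssim\alpha\mu .$$
These prove the bound on the increment of $f$. Also $\omega_k\lesssim\alpha(\mu+\sqrt d)$ and $\mu\lesssim d$, so $T_k\lesssim d/R_k$. Since $2\hat f_k(x_k)\ge\|\Sigma_k\|_F^2-\hat A_k^2\ge nd/3$, a failure satisfies
$$1-r_k=T_k/\hat f_k(x_k)\lesssim1/(nR_k).$$

*[Summation on blocks].* By (a), a block starting at $j$ has at most $CR_j$ indices, and $\log\alpha_i$ has bounded total variation on it. Summation by parts and (E1) give
$$\Big|\sum_i\alpha_iw_iY_i\Big|\le\frac{C\ell}{\sqrt{R_j}}\Big(\max_i|w_i|+\sum_i|w_{i+1}-w_i|\Big).\tag{A.2}$$
This holds for arbitrary real weights $w_i$, even if they depend on the noise.

*[The overlap].* Choose $\bar\tau\ge4\lambda^2$ so that $\mu_i\ge4\lambda$ whenever $i\ge1$ and $\tau_i\ge\bar\tau$. In this range $-\frac12\le G_i\le-\frac12+\lambda/\mu_i\le-\frac14$. The lower bound on $\mu$ shows that the sum of $\alpha_i/\mu_i$ over failures in this range is at most $o(1)+C\sum r_i/\sqrt{dR_i}\le C$. By (A.1),
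$$0<\prod_{i=j}^{k-1}(1+\alpha_iG_i)\le\min\big\{e^{-t(j,k)/4},\ C\sqrt{R_j/R_k}\big\}.$$

On a block, $\log\mu_i$ has variation $O(\log n)$, because it falls by at most $2\alpha_i$ per step and $1\le\mu_i\le n^2$. By (A.2), a block starting at $j$ therefore adds noise $\lesssim(hR_j)^{-1/2}$ to (2.2). Also $|\xi_1|,|\xi_2|\lesssim h^{-1/2}$.

When propagated to index $k$, each of these contributions is $\lesssim(hR_k)^{-1/2}$, and those older than time $\ell$ are negligible. Hence $\xi_k^2\lesssim1/(hR_k)=\tau_k/n$. Dividing by $\mu_k$ completes (c). ∎

## B Proofs of Lemmas 3.4 and 3.5

*Proof of Lemma 3.4.* Let $\mathcal K=\{\xi^2\le\mu,\ \underline\mu\le\mu\le\bar\mu\}$. Choose the constants so that $\mathcal K$ contains the iterates from $k_0$ on, and so that $F_\alpha>0$ near $\underline\mu$ and $F_\alpha<0$ near $\bar\mu$ whenever $\alpha d\le4\bar\tau$.

The mean maps preserve $\mathcal K$. Indeed, $\Psi_\alpha$ is the SGN step with $\Sigma$ in place of $\Sigma_k$, followed by adding $\alpha^2dA/\mu$ to $\mu^+$, so it also preserves $\xi^2\le\mu$. The field $(G\xi,F_\alpha)$ is uniformly Lipschitz on $\mathcal K$.

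On a block, $\mu$ has bounded variation, because it is bounded and falls by at most $\alpha\mu$ per step. So (A.2) bounds every partial sum of the noise in (2.1)–(2.2) by $C\ell(hR_j)^{-1/2}$. The remainder in (3.1) and the replacement of $\alpha_i$ by $1/R_i$ contribute less. Gronwall's inequality gives the first claim. The second follows because $\alpha_i\le C/d\to0$. ∎

*Proof of Lemma 3.5.* Choose $\eta$ small in terms of $\epsilon$ and $\theta$, and then $\underline\tau$ small in terms of $\eta$. We apply Lemma 3.4 block by block.

(a) By (3.3), $\dot\mu\ge1-\mu$. After a bounded time from $k_0$, we therefore have $\mu\ge1-\eta$ and $G\le\theta+C\eta$. Since $|\xi_{k_0}|\lesssim n^{-1/2}$,
$$|\xi_k|\lesssim n^{-1/2}e^{(\theta+C\eta)t(k_0,k)}.$$

(c) After $k_1$, (3.3) gives $\dot s\ge c$ on $[\eta/2,1-\eta/2]$. Thus, once $s\ge\eta$, it exceeds $1-\eta$ after a bounded time and stays there. The equation for $\mu$ then gives $|\mu-\lambda|\le C\eta$ after a further bounded time.

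(b) By the proof of (c), it suffices to bound the time until $s\ge\eta$. From a fixed time after $k_1$ until then, (3.3) gives $|\mu-1|\le C\eta$ and $G\ge\theta-C\eta$.

We first show that $\xi$ leaves the noise level. The quantities $\bar\alpha=1/R_{k-1}$ and $y_k=\xi_k\sqrt{hR_{k-1}}$ are known before batch $k$. Put
$$\tilde y_k=(1+\bar\alpha G)y_k+\sqrt{\bar\alpha/\mu}\,\zeta_k .$$
We have $R_k\ge R_{k-1}$ and $|\alpha_k-\bar\alpha|\le C\bar\alpha^2$. Hence $|y_{k+1}|\ge|\tilde y_k|-o(\bar\alpha)$ as long as $|y_k|\le\ell^2$.

Let $\phi(y)=\log(M+y^2)$ and $V=\mathbb E_k\zeta_k^2/\mu$. Since $\mathbb E_k\zeta_k^2\in[\frac14,2\lambda^2]$, a large constant $M$ gives
$$Gy\phi'(y)+\frac V2\phi''(y)\ge\frac{2Gy^2+V-2Vy^2/M}{M+y^2}\ge c.$$
By Taylor's formula, $\phi(\tilde y_k)-\phi(y_k)$ has conditional mean at least $c\bar\alpha$ and conditional variance at most $C\bar\alpha$.

Stop when $|y|>\ell^2$, when the above bounds on $\mu$ and $G$ fail, or when $\sum\bar\alpha$ reaches $(\log n)^{0.9}$. By Doob's inequality, the stopped martingale part is $O_{\mathbb P}((\log n)^{0.45})$. But $0\le\phi\le5\log\ell\le5(\log n)^{3/4}$ before stopping. So, outside an event of probability $o(1)$, either $s\ge\eta$ or $|y_j|>\ell^2$ occurs within time $o(\log n)$.

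In the second case, Lemma 3.3(a) gives $R_j\le dn^{o(1)}$, so $|\xi_j|\ge n^{-1/2-o(1)}$. On each later block, the error in Lemma 3.4 is at most $C|\xi|/\ell$. Thus $|\xi|$ grows at rate at least $\theta-C\eta$, and $s$ reaches $\eta$ within time $(\frac1{2\theta}+C\eta)\log n$. ∎

## C Proof of Lemma 3.6

(a) Given the past, $W_{i+1}$ is a centered Gaussian polynomial of degree two, so its kurtosis is bounded. The Paley–Zygmund inequality, applied to its positive part, shows that $W_{i+1}\ge c\omega_{i+1}$ with probability at least $c$.

Put $w_i=\alpha_i|v_i|/\sqrt h$. By (2.4), each $i$ satisfies $q_{i+1}\ge c$ or $f_{i+1}-f_i\le-cw_i$. By (E3), the first case occurs at most $C(N+\ell)$ times. Summing the increments of $f$ gives
$$c\sum_iw_i\le U+C(N+\ell)\big(V+\max_iw_i\big).$$
We have $\max w_i\lesssim\sigma/R$. If $k-j\ge\ell^3$, then (E1) gives
$$\sum|v_i|\ge\frac{\sum|v_i|^2}{\max|v_i|}\gtrsim(k-j)\sqrt d,$$
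so $\sum w_i\gtrsim(k-j)\sigma/R$. This proves (a).

(b) Let $i\ge j$ be an index that is not weak, so that $\omega_{i+1}\ge\alpha_i\sigma/\sqrt\ell$. The variable $-W_{i+1}$ is the centered average of $h$ copies of $PQ$, where $P=a^\top(x_{i+1}+x_i)$ and $Q=a^\top(x_{i+1}-x_i)$.

The covariance of $P$ and $Q$ is the increment of $\mu+\theta\xi^2$, whose absolute value is $\lesssim\alpha_i$. Replacing $Q$ by its part independent of $P$ therefore changes $W_{i+1}$ by $\lesssim\alpha_i/\sqrt h$ in $L^2$, which is $o(\omega_{i+1})$.

The resulting variable has the law of $\omega'\sqrt{\chi_h^2/h}\,Z$, where $Z$ is an independent standard normal and $\omega'\ge\omega_{i+1}/2$. This law is symmetric, and it gives mass $o(1)$ to intervals of length $o(\omega')$ around zero, uniformly in $h$. Since $f_{i+1}-f_i=o(\omega_{i+1})$, we obtain $q_{i+1}=\frac12+o(1)$.

By (E3), (E4) and Lemma 3.3(a), $R_k-R_j=(\frac12+o(1))(k-j)+O(\sqrt n)$. Summing $1/R_i$ gives the formula for $t(j,k)$. ∎

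## D Proofs of Lemmas 3.7 and 3.8

The batches are large throughout this appendix. Let $\nu(\alpha)>1$ be the positive root of $F_\alpha(1,\nu)=0$. Equivalently,
$$\nu=(1-\tfrac\alpha2)^2\nu+\alpha(1-\tfrac\alpha2)+\alpha^2(d+\tfrac14)/\nu,\qquad\text{or}\qquad\nu(\nu-1)=\alpha\big(d+\tfrac14(\nu-1)^2\big).\tag{D.1}$$
This is the equilibrium value of $\mu$ at zero overlap. The sequence $\nu_k=\nu(1/R_k)$ is nonincreasing and comparable to $1+\sqrt{\tau_k}$. Between $k_0$ and $k_2$, we have $\nu_k-1\ge c$, and each failure lowers $\nu_k$ by at least $c_1/d$, for a constant $c_1>0$.

Put $\kappa=3\ell/\sqrt h$. We claim that
$$\mu_k\ge(1-\kappa)\nu_k\qquad(k\ge1).\tag{D.2}$$
This holds at $k=1$ by (E5). Also $T_1=(\frac12+o(1))\mu_1^2$, so test $1$ fails and $1-r_1\le C/h$. Hence $\bar\alpha=1/R_k\le\frac12+o(1)$ and $\alpha_k=(1-o(\kappa))\bar\alpha$ for all $k\ge1$. By (2.1) and (E1),
$$\mu^+\ge(1-\tfrac{\bar\alpha}2)^2\mu+(1-\kappa)\Big[\bar\alpha(1-\tfrac{\bar\alpha}2)+\bar\alpha^2(d+\tfrac14)/\mu\Big].$$
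By (D.1), the right side is at least $(1-\kappa)\nu_k$ at $\mu=(1-\kappa)\nu_k$. For larger $\mu$, its derivative is at least $2(1-\bar\alpha/2)^2-1-o(1)>0$. Induction proves (D.2).

*Proof of Lemma 3.7.* Let $y_i=\mu_i-\nu_i$, so that $y_i\ge-C\kappa$ and $\mu_i-1\ge c$. From the formula for $F=F_{1/R_i}$,
$$F(1,\mu)=-\chi y\ \text{ with }\chi\in[c,C],\qquad0\le F(A,\mu)-F(1,\mu)\le\big(1+\tau/\mu+o(1)\big)\theta s .$$
If test $i+1$ fails and $y_i>0$, the first line of (3.5) gives
$$cy_i+\theta s\big[2\lambda-A-\mu-(\mu-1)(1+\tau/\mu)-o(1)\big]\lesssim\sigma .$$
Under the first hypothesis, the second term is $O(\sigma)$. Under the second, (3.6) gives $|\mu-1|+s\le C_\theta\sqrt{\underline\tau}$, so the bracket is positive for small $\underline\tau$. In both cases $y_i\lesssim\sigma$.

We can therefore choose $b$, with $\ell\sigma\le b\lesssim\sigma+1/d$, such that $y_i\ge-b$ always and $y_i\le b-c_1/d$ before each failure. Since $\mu_{i+1}\ge\mu_i-C\alpha_i(\max\{y_i,0\}+\kappa)$,
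$$\min\{y_{i+1},b\}\ge\min\{y_i,b\}-C\alpha_ib+\frac{c_1}d\,\mathbf 1\{\text{test }i+1\text{ fails}\}.$$
Summing gives $N(j,k)\le Cdb\,(1+t(j,k))$. On the other hand, $N(j,k)\ge R_k-R_j\ge cd$. Hence $t(j,k)\ge c/b-1\gtrsim\min\{d,1/\sigma\}$. ∎

*Proof of Lemma 3.8.* Here $d\le n^{1/4}$, $\sigma\le n^{-1/4}$ and $\kappa\lesssim n^{-3/8}$. A *run* is a maximal interval on which $R_k$ is constant. There are $O(d)$ runs before $k_2$. Within a run we write $R$ and $\nu$ for the constant values, and $\alpha=1/R$ after its first index.

*[Small overlap].* Suppose $s\le\sigma$ on a stretch of a run. By (2.1), (E1), (D.1) and (D.2),
$$\mu^+\le(1-\tfrac\alpha2)^2\mu+(1+C\ell\sigma)\big(1-(1-\tfrac\alpha2)^2\big)\nu .$$
After $\ell R$ steps, $|\mu/\nu-1|\lesssim\sigma$, so the oscillation of $f$ is $\lesssim\sigma\nu^2$. Lemma 3.6(a) bounds the remaining length by $\lesssim R\nu^2\le Cd$. Thus there is an absolute $\gamma$ such that
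$$\text{every such stretch has at most }\ell^\gamma d\text{ indices}.\tag{D.3}$$

Put $\delta_0=1/(\ell^\gamma d)$. For each run, let $\delta=1+2\theta-\nu$. This number increases from run to run.

*[Runs with $\delta\le\delta_0$].* We claim that $s\le\sigma$ throughout these runs. This holds up to $k_0$ by Lemma 3.3(c). Afterwards, (D.2) gives
$$G\le\frac{1+2\theta-\mu}{2\mu}\le C\delta_0 .$$
By (D.3), at most time $C/\delta_0$ elapses between $k_0$ and a first violation. Summing the errors of Lemma 3.4 over these blocks gives $|\xi|\lesssim1/(\delta_0\sqrt n)\lesssim\sigma$. Then $s\lesssim\sigma^2$, so no violation occurs. These runs therefore have total length $\lesssim d^2$.

*[Runs with $\delta>\delta_0$: growth].* These runs begin no earlier than $k_0$, because $\nu^2\ge\tau$ and $\bar\tau\ge4\lambda^2$. We show that each has length $\lesssim d/\delta$. By (D.3), either the run ends or $s$ exceeds $\sigma$ within $\lesssim d$ steps.

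By (3.2), $H_\alpha(1,\nu)\ge\delta$, and $H_\alpha$ is Lipschitz and increasing in $\mu$. By (D.2) and Lemma 3.4, $H_\alpha\ge\delta/2-Cs$ along the mean orbits. Each full block therefore satisfies
$$\sqrt{s_{\rm end}}\ge\min\big\{c\sqrt\delta,\ (1+c\delta)\sqrt{s_{\rm start}}\big\}-C\ell/\sqrt n .$$
The last term is negligible, since $\delta\sqrt{\min\{\sigma,\delta\}}\gtrsim n^{-3/8}$. So after time $\lesssim1/\delta$, we have $s\ge c\delta$ for the rest of the run. The same bound holds along the mean orbits on each block.

*[Runs with $\delta>\delta_0$: convergence].* Use the coordinates $(\log A,\log\mu)$, in which $\mathcal K$ is a rectangle. Put
$$\tilde H=\frac{\mu H_\alpha}A=2\mu\Big(\frac\lambda A-1\Big)-\tau+O(\alpha),\qquad\tilde F=\frac{\mu F_\alpha}{A(\mu+\tau)}=1-\frac{\mu^2}{A(\mu+\tau)}+O(\alpha),$$
where the remainders are $O(\alpha)$ in $C^1$. The map $\Psi_\alpha$ adds $\alpha(\chi_1s\tilde H,\ \chi_2\tilde F)$ to the coordinates, with $\chi_1,\chi_2\in[c,C]$. Direct differentiation gives
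$$-\partial_1\tilde H-|\partial_2\tilde H|=2\mu+o(1)\ge c,\qquad-\partial_2\tilde F-|\partial_1\tilde F|=\frac{\tau\mu^2}{A(\mu+\tau)^2}+o(1)\ge c.\tag{D.4}$$

The set $\tilde F=0$ is a continuous graph over $A\in[1,\lambda]$. On it, $\tilde H>0$ at $A=1$ and $\tilde H<0$ at $A=\lambda$. Hence $\tilde H$ and $\tilde F$ have a common zero. Let $\Delta$ be the maximum-norm distance to it.

By (D.4) and the mean value theorem, one application of $\Psi_\alpha$ multiplies $\Delta$ by at most $1-c\alpha s\le1-c\alpha\delta$. Lemma 3.4 then gives, on each full block,
$$\Delta_{\rm end}\le(1-c\delta)\Delta_{\rm start}+C\ell/\sqrt n .$$
After a further time $\ell/\delta$, we have $\Delta\lesssim1/(\delta\sqrt n)\lesssim\sigma$. The oscillation of $f$ is then $\lesssim\sigma$, and Lemma 3.6(a) ends the run within $\lesssim d$ more steps. Its total length is thus $\lesssim d/\delta$.

*[Combination].* The $i$-th run with $\delta>\delta_0$ has $\delta\ge\delta_0+c_1(i-1)/d$. These runs therefore have total length
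$$\lesssim\sum_{i\le Cd}\frac d{\delta_0+c_1(i-1)/d}\lesssim d^2 .\qquad∎$$
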